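# Minimax regret for zero-inflated count outcomes with overdispersion of unknown form

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-inflated Poisson (ZIP) and negative binomial (ZINB) regressions have been proposed as outcome models for contextual bandits in mobile health. We study the cost of keeping their regression structure while leaving the overdispersion unspecified. The Poisson rate is multiplied by a mean-one variable of variance at most $\rho$, whose law may vary with the features. We assume that features and parameters lie in the unit ball of $\mathbb R^d$, the multiplier has a bounded sixth moment, contexts may depend on past outcomes, and the horizon $T$ exceeds a polynomial in $d$.

With $K\ge2^d$ interventions, the minimax regret has order $d\sqrt{T\log T}$ for ZIP, for ZINB, and for $\rho\le T^{-1/4}$. For $\rho=T^{-a}$ with fixed $0\le a<1/4$, it is at least of order $d^{3/2}\sqrt{T\log T}$, and this order is exact when $a>1/10$. With $2\le K\le d$ and $0\le a<1/4$, the exact order is $\sqrt{dKT\log T}$. Exact Thompson sampling attains these three exact rates in Bayesian regret under every finitely supported prior. For long horizons, the lower bounds persist when the multiplier is confined to any fixed neighborhood of one. A separation also holds on a fixed factorial design with $O(d^2)$ interventions.

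## 1. Introduction

Proximal outcomes in mobile health are often counts with excess zeros and excess variance. Liu, Deliu, Chakraborty, Bell and Chakraborty (2023) combined Thompson sampling (TS) with four count regressions and asked whether a proper statistical model improves online decisions. They stated $\tilde O(d\sqrt T)$ Bayesian regret bounds for correctly specified models, assuming bounded outcomes and curvature conditions. In their experiments, modeling overdispersion brought little gain. One explanation they offered is that a Poisson fit remains consistent under overdispersion.

Offline theory suggests that this robustness should extend to zero-inflated outcomes. Poisson quasi-likelihood needs only a correct conditional mean (Gourieroux, Monfort and Trognon, 1984), and it can be applied to a zero-inflated mean (Staub and Winkelmann, 2013). One might therefore expect regret $\tilde O(d\sqrt T)$ whatever form the overdispersion takes.

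This paper shows that no algorithm can achieve that. Zero inflation with Poisson or gamma-mixed counts allows regret $O(d\sqrt{T\log T})$. So does unspecified overdispersion when the zero component is known. With an unknown zero component, however, unspecified overdispersion costs at least a factor $\sqrt d$ on large, history-dependent action sets at long horizons. The loss appears once the variance of the multiplier exceeds $T^{-1/4}$ by a polynomial factor.

The closest earlier results are as follows.

- Wei, Wan, Shi and Song (2023) obtain nearly optimal rates for zero-inflated generalized linear bandits. Their nonzero component never vanishes, so the source of every zero is observed. Here it is latent.
- The upper bound $O(\sqrt{dKT\log T})$ is known for general parametric mean models with bounded rewards (Foster and Rakhlin, 2020; Zhang, 2022; Neu et al., 2022).
- For linear rewards, Li, Wang and Zhou (2019) prove a lower bound of order $d\sqrt{T\log T}$. Jin (2026) shows that the linear rate with $K\le d$ adaptively chosen actions is only $\tilde\Theta(K^{1/4}\sqrt{dT})$. Our lower bounds exceed both rates by polynomial factors.
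- Modeling reward distributions is known to give small-loss bounds (Wang et al., 2023). The benefit found here concerns the power of the dimension, with all means and variances of constant order.

Section 2 gives an example. Sections 3 and 4 define the model and the sampling strategy. Section 5 states the results, and Section 6 discusses their limits. Proofs are in the Supplement.

## 2. Motivating Example: a Two-Factor Notification Design

Suppose that a notification has a message $i$ and a delivery time $j$, each with $N$ levels. Let $\psi(s)=\log\cosh(s/2)$ and $0<b\le1/4$. For an unknown cell $(I,J)$, let the logit of a structural zero and the log Poisson rate be
$$
s_{ij}=b(1_{i=I}-1_{j=J}),\qquad \log\mu_{ij}=s_{ij}/2-b+\psi(b)(1_{i=I}+1_{j=J}).\tag{1}
$$
Both regressions contain main effects only. The expected count is $\mu_{ij}/(1+e^{s_{ij}})$. It equals $e^{-b}/2$ in every cell except $(I,J)$, where it is larger by the factor $\cosh^2(b/2)$.

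Under ZIP, row $I$ and column $J$ can be detected from the shape of the counts. Now multiply each rate by $\lambda=\mathrm{Bernoulli}(\mu_{ij})/\mu_{ij}$, which has mean one and variance at most $4b$. All cells other than $(I,J)$ then have the same outcome distribution. The learner must search $N^2$ cells, although the model has $O(N)$ parameters.

Overdispersion of order $b$ has thus hidden a gap of order $b^2$. Comparing $b^2$ with $T^{-1/2}$ suggests the threshold $T^{-1/4}$.

## 3. Preliminaries

### 3.1. Notations and Problem Setup

At time $t=1,\dots,T$, with $T\ge2$, the context $X_t$ determines a *menu* $\mathcal X_t=\{\phi(a,X_t):a\in\mathcal A\}\subset\mathbb R^d$ of at most $K$ feature vectors. The learner sees the menu, selects $x_t\in\mathcal X_t$, and observes a count $Y_t$. We write $K=\infty$ when every finite menu is allowed.

### 3.2. Count Data Models

Given the past and $x_t$, the outcome is
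$$
Y_t=Z_tC_t,\qquad Z_t\sim\mathrm{Bernoulli}(1-p(x_t)),\qquad C_t\sim\mathrm{Poisson}(\lambda_t\mu(x_t)),\qquad\lambda_t\sim G_t .
$$
Here $Z_t$ is independent of $(\lambda_t,C_t)$, the mixing law $G_t$ has mean one, $p(x)=\mathrm{sigmoid}(x^\top\gamma^*)$, and $\mu(x)=\exp(x^\top\beta^*)$. For $\theta=(\beta,\gamma)$, the expected outcome $(1-p)\mu$ is
$$
m_\theta(x)=\tfrac12\exp\{x^\top(\beta-\gamma/2)-\psi(x^\top\gamma)\}.\tag{2}
$$

An *environment* consists of $\theta^*$, a rule giving $\mathcal X_t$ from the past, and a rule giving $G_t$ from the past and $x_t$. Randomized rules are mixtures of deterministic ones and do not increase worst-case regret. We consider two classes of environments.

- **ZIOP($\rho$)**, zero-inflated overdispersed Poisson, for $0\le\rho\le1$: every $G_t$ has variance at most $\rho$. ZIP is the case $\rho=0$.
- **ZINB**: every $G_t$ is the same gamma law, with unknown variance $\alpha^*\ge0$. This class includes ZIP.

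## 4. The Thompson Sampling Strategy

We use exact TS. It samples from the joint posterior, whereas the algorithms of Liu et al. (2023) draw $\beta$ and $\gamma$ separately.

> **Algorithm 1.** Input: a finitely supported prior on environments. For $t=1,\dots,T$:
> 1. Observe $\mathcal X_t$ and compute the posterior given all observations.
> 2. Draw an environment from the posterior, and let $\tilde\theta_t$ be its parameter.
> 3. Select $x_t=\arg\max_{x\in\mathcal X_t}m_{\tilde\theta_t}(x)$, with a fixed rule for ties, and observe $Y_t$.

### 4.1. Performance Metrics

The *frequentist regret* in an environment is
$$
\mathbb E\sum_{t=1}^T\Big[\max_{x\in\mathcal X_t}m_{\theta^*}(x)-m_{\theta^*}(x_t)\Big].
$$
The *Bayesian regret* is its average under the prior. The *minimax regret* of a class is the infimum, over randomized policies, of the worst frequentist regret in that class. We denote it by $\mathcal R(\rho)$ for ZIOP($\rho$) and by $\mathcal R_{\rm NB}$ for ZINB.

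## 5. Regret Analysis

All environments are required to satisfy two assumptions.

**Assumption 1.** All feature vectors, $\beta^*$ and $\gamma^*$ have Euclidean norm at most one.

**Assumption 2.** Every mixing law has sixth moment at most a fixed constant $\Lambda\ge13$.

Assumption 1 is that of Liu et al. (2023). Assumption 2 replaces their bound on the outcomes. The positive constants $c,C$ depend at most on $\Lambda$ and may change between occurrences.

**Theorem 5.1.** *For every finitely supported prior on ZIOP($\rho$), the Bayesian regret of Algorithm 1 is at most*
$$
C\min\Big\{\sqrt{dKT\log T},\quad d\sqrt{T\log T}+\sqrt d\,\rho^2T,\quad d^{3/2}\sqrt{T\log T}+d^{5/2}\rho^5T\Big\}.\tag{3}
$$
*For ZINB, and for ZIOP(1) with $\gamma^*$ known, (3) holds with $\rho=0$. In each case, the minimax regret satisfies the same bound.*

The proof, in Sections S1 and S2.1, builds on the information ratio of Russo and Van Roy (2016), in the forms developed by Zhang (2022) and Neu et al. (2022). The third bound comes from approximating each level curve of (2) by a conic, with an error of fifth order.

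For $d\ge4$ and $K\ge2$, set $d_1=\lfloor d/2\rfloor-1$ and
$$
D=\max\{Nk:\ N,k\in\{1,\dots,d_1\},\ N2^k\le K\}.
$$
Then $D\asymp K$ when $K\le d$, and $D=d_1^2$ when $K\ge2^d$.

**Theorem 5.2.** *Let $d\ge4$ and $K\ge2$. If $Q:=\rho T^{1/4}/\sqrt{dD}\ge C$, then*
$$
\mathcal R(\rho)\ge c\sqrt{dDT\log Q}.\tag{4}
$$
*This holds even if $G_t$ is a known function of $\mu(x_t)$. In addition, $\mathcal R(0)\ge cd\sqrt{T\log T}$ when $K\ge2^d$ and $T\ge Cd^8$.*

The proof is in Section S2.2. The curvature of (2) is used to switch on one of $N$ linear bandits. The menus are recentered so that the data reveal almost nothing about which one is on, which multiplies the linear regret by $\sqrt N$. The use of several scales to gain a logarithm follows Li, Wang and Zhou (2019). Menus built from the posterior also appear in Jin (2026).

Together, the two theorems give the main result.

**Theorem 5.3.** *Fix $a\ge0$ and let $\rho=T^{-a}$. There is a constant $\kappa(a)$ such that the following hold for $d\ge4$ and $T\ge d^{\kappa(a)}$, with implied constants depending only on $a$ and $\Lambda$.*

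*(i) If $K\ge2^d$, then $\mathcal R(0)\asymp\mathcal R_{\rm NB}\asymp d\sqrt{T\log T}$, and*
$$
\mathcal R(\rho)\ \begin{cases}\asymp d\sqrt{T\log T},&a\ge1/4,\\ \asymp d^{3/2}\sqrt{T\log T},&1/10<a<1/4,\\ \gtrsim d^{3/2}\sqrt{T\log T},&0\le a\le1/10.\end{cases}
$$

*(ii) If $2\le K\le d$ and $0\le a<1/4$, then $\mathcal R(\rho)\asymp\sqrt{dKT\log T}$.*

*Proof.* For $a<1/4$ and large $\kappa(a)$, we have $Q\ge T^{(1/4-a)/2}\ge C$, so (4) gives the lower bounds. The other lower bounds hold because every class contains ZIP. The upper bounds follow from (3), since $\sqrt d\rho^2T\le\sqrt{dT}$ for $a\ge1/4$, and $d\rho^5\sqrt T\le1$ for $a>1/10$ and large $\kappa(a)$. ∎

The multiplier in Section 2 has an atom at zero, so it can be confused with a structural zero. The lower bound does not depend on this feature.

**Theorem 5.4.** *Fix $\varepsilon\in(0,1/2]$ and $a\in(0,1/4)$. Let $d\ge4$, $K\ge2$, $T\ge T_0(\varepsilon,a)$ and $Q:=T^{1/4-a}/\sqrt{dD}\ge C$. Over environments with $\lambda_t\in[1-\varepsilon,1+\varepsilon]$ almost surely, the minimax regret is at least $c\sqrt{dDT\log Q}$.*

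There is also a separation that needs neither adaptive contexts nor exponentially many interventions.

**Theorem 5.5.** *Let $N\ge2$, $d=2N+1$ and $K=N^2\le T$. Suppose that the menu is always $\{(e_i,e_j,1)/\sqrt3:i,j\le N\}$. If $4(K/T)^{1/4}\le\rho\le1$, the minimax regret over ZIOP($\rho$) is at least $\sqrt{KT}/25$. Over ZINB, it is at most $C\sqrt{dT\log T}+Cd^{5/2}\log^2T$.*

The first rate is that of $K$ unrelated arms. It exceeds the leading term of the second by a factor of order $\sqrt{d/\log T}$. Theorems 5.4 and 5.5 are proved in Sections S2.3 and S2.4.

## 6. Discussion

A count model can change the order of the regret even when the mean is already correctly specified. Under ZIP or ZINB, the outcomes of one intervention identify both of its linear predictors, and that information transfers linearly to other interventions. Unspecified overdispersion breaks this identification. The gamma overdispersion simulated by Liu et al. (2023) has ZINB form, so their experiments do not probe the hard case.

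Several questions remain open.

- For $K$ much larger than $d$ and $\rho\ge T^{-1/10}$, we have no upper bound matching (4).
- The exact rate for $d\ll K\ll2^d$ is not determined.
- The $d^{3/2}$ lower bound uses history-dependent menus and requires $T\gtrsim d^6/\rho^4$.
- Algorithm 1 is not claimed to be computationally efficient, and the frequentist policy in Theorem 5.1 is obtained by duality.

All lower bounds are worst-case statements. They do not predict performance in any particular trial.

---

# Supplement

The function $\psi$ is even, with $\psi(0)=0$, $\psi'(s)=\tanh(s/2)/2$ and $0<\psi''\le1/4$. All lemmas are proved in Section S3.

## S1. Bayesian Regret Bounds

For ZINB, include $\alpha^*$ in $\theta^*$; it is bounded by Assumption 2. Round $\theta^*$ to a point $\hat\theta$ in a $1/T$-net of the parameter set. The entropy of $\hat\theta$ is at most $Cd\log T$, and $|m_{\hat\theta}-m_{\theta^*}|\le C/T$.

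Let $\mathbb E_t$ and $\mathbb P_t$ condition on the past and on $\mathcal X_t$, and let $x_t^*$ be the optimal action. Under $\mathbb P_t$, the action $x_t$ has the law of $x_t^*$ and is independent of the environment.

Put $W_t=(Y_t,\ Y_t(Y_t-1),\ Y_t(Y_t-1)(Y_t-2))$. Given the environment, the past and the action, its $j$th coordinate has mean $(1-p)\mu^j\mathbb E\lambda_t^j$, and $\mathbb E\|W_t\|^2\le C$. For $x$ and $\theta$ in the conditional supports of $x_t$ and $\hat\theta$, define
$$
F(x,\theta)=\mathbb E_t[W_t\mid x_t=x,\hat\theta=\theta],\qquad \zeta(x,\theta)=\|F(x,\theta)-\mathbb E_t[W_t\mid x_t=x]\|+1/T .
$$
Note that $\zeta\le C$. Set $z_t^2=\mathbb E_t\,\zeta(x_t,\hat\theta)^2$.

For two outcome laws $P,P'$, the Cauchy–Schwarz inequality gives
$$
\|\mathbb E_PW-\mathbb E_{P'}W\|^2\le2\big(\mathbb E_P\|W\|^2+\mathbb E_{P'}\|W\|^2\big)\sum_y\big(\sqrt{P(y)}-\sqrt{P'(y)}\big)^2,
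$$
and the last sum is at most $\mathrm{KL}(P\|P')$. Hence $z_t^2\le C\,I_t(\hat\theta;Y_t\mid x_t)+2/T^2$, where $I_t$ is mutual information under $\mathbb P_t$. The chain rule yields $\sum_t\mathbb Ez_t^2\le Cd\log T$, so
$$
\sum_t\mathbb Ez_t\le C\sqrt{dT\log T}.\tag{5}
$$

Fix $t$. For a function $f(x,\theta)$, write $f^*=f(x_t^*,\hat\theta)$. Say that $f$ has *rank at most $r$* if $f(x,\theta)=u(x)^\top v(\theta)$ with $u,v$ taking values in $\mathbb R^r$. Let $\theta_x$ minimize $\zeta(x,\cdot)$, and put
$$
M(x,\theta)=\log m_\theta(x)-\log m_{\theta_x}(x),\qquad h(x,\theta)=x^\top(\gamma-\gamma_x).
$$

**Lemma S1.1.** *We have $|M|\le C\zeta$ and $|h|\le C(\rho+\zeta)$. For ZINB, or when $\gamma^*$ is known, these bounds hold with $\rho=0$.*

**Lemma S1.2.** *If $f$ has rank at most $r$ and $|f|\le\epsilon+A\zeta$ with $\epsilon,A\ge0$, then for every event $E$,*
$$
\mathbb E_t[|f^*|1_E]\le\sqrt r\,\big(\epsilon\,\mathbb P_t(E)+Az_t\big).
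$$

**Lemma S1.3.** *There are functions $U$ and $H$ that, for each $x$, are polynomials in $(\beta,\gamma)$ of degree at most one and two respectively, and that satisfy*
$$
0\le U-M\le h^2/8,\qquad |H-M|\le C|h|^5+C|M|(|h|+|M|).
$$

*Proof of Theorem 5.1, Bayesian part.* Since $x_t$ and $x_t^*$ have the same conditional law, we may subtract $m_{\theta_x}(x)$ from the means of both actions. As the means are bounded, this gives
$$
\mathbb E_t[m_{\theta^*}(x_t^*)-m_{\theta^*}(x_t)]\le C\,\mathbb E_t\max(M^*,0)+Cz_t.\tag{6}
$$
We bound the right side in three ways.

**First bound.** The function $M$ has rank at most $K$. Lemmas S1.1 and S1.2 give $\mathbb E_t|M^*|\le C\sqrt Kz_t$.

**Second bound.** The function $U$ has rank at most $2d+1$, with $M\le U$ and $|U|\le C(\rho^2+\zeta)$. Therefore $\mathbb E_t\max(M^*,0)\le C\sqrt d(\rho^2+z_t)$.

**Third bound.** Put $V=|h|+|U|$. Since $|h|\le2$, we have $|M|\le V$. Applying Lemma S1.2 to $h$ and to $U$ gives, for every event $E$,
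$$
\mathbb E_t[V^*1_E]\le C_0\sqrt d\,(\rho\,\mathbb P_t(E)+z_t).
$$
Take $w=2C_0\sqrt d\rho$ and $E=\{V^*>w\}$. The first term on the right is then at most half the left side. Thus
$$
\mathbb E_t[|M^*|1_E]\le2C_0\sqrt d\,z_t .
$$
We may assume that $w$ is below a small constant, since otherwise $d^{5/2}\rho^5T\ge cT$ and the bound is trivial. Outside $E$, Lemma S1.3 then gives $|M^*|\le2|H^*|+Cw^5$. The function $H$ has rank at most $6d^2$ and satisfies $|H|\le C(\rho^5+\zeta)$. By Lemma S1.2,
$$
\mathbb E_t|M^*|\le Cd\,z_t+Cd^{5/2}\rho^5 .
$$

Substituting each bound into (6) and summing with (5) proves (3). ∎

## S2. Frequentist Regret Bounds

### S2.1. Proof of Theorem 5.1, minimax part

We use duality, as in Bubeck et al. (2015). Fan's (1953) theorem gives $\min_X\sup_Yf=\sup_Y\min_Xf$ when $X$ is compact, Hausdorff and convex, $Y$ is convex, and $f$ is affine in each argument and continuous in the first.

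Deterministic policies form a product of finite sets, which is compact. In a fixed environment, the regret restricted to $\{\max_tY_t\le n\}$ depends on finitely many coordinates of the policy. The complementary event has probability at most $CT/n$, uniformly over policies. The regret is therefore a continuous function of the policy.

Take $X$ to be the Radon probability measures on deterministic policies, with the weak topology. Take $Y$ to be the finitely supported priors. Section S1 bounds $\sup_Y\min_X$, and hence the minimax regret. ∎

### S2.2. Proof of Theorem 5.2

For a law $\Pi$ with full support on the nonnegative integers, put $P_m=(1-m)\delta_0+m\Pi$, where $\delta_0$ is the point mass at zero. This family is affine in $m$. Data processing from Bernoulli laws gives
$$
\mathrm{KL}(P_m\|P_{m'})\le6(m-m')^2\qquad\text{for }m,m'\in[1/4,3/4].\tag{7}
$$

**Lemma S2.1.** *Let $0<b\le1/4$, $\log\mu\in[-2b,0]$ and $m=(1-p)\mu$.*

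*(a) There is a mean-one mixing law, depending only on $\mu$, with variance at most $4b$ and sixth moment at most 13, under which the outcome has law $P_m$ with $\Pi=\mathrm{Poisson}(1)$.*

*(b) Let $\varepsilon,a$ be as in Theorem 5.4, with $b=T^{-a}/4$ and $T\ge T_0(\varepsilon,a)$. There is a mean-one mixing law on $[1-\varepsilon,1+\varepsilon]$ under which the outcome law is within $T^{-2}$ of $P_m$ in total variation. Here $\Pi$ has full support and depends only on $\varepsilon$ and $T$.*

**Choice of constants.** Let $N,k$ attain $D$, and set
$$
S=\lfloor d_1/k\rfloor,\quad L=\lfloor\log_{64}Q\rfloor,\quad\tau=\lfloor T/(LS)\rfloor,\quad\delta=\sqrt{N/(16\tau)},\quad\Delta=k\delta,
$$
$$
b=\rho/4,\quad m_0=e^{-b}/2,\quad\eta=\delta/\psi'(b),\quad\bar g=\eta k4^L .
$$
We have $T\ge Q^4d^2\ge LS$ and $d/10\le Sk\le d$. Hence $\tau LS\ge T/2$ and
$$
c\sqrt{dDL/T}\le\Delta\le\sqrt{dDL/T}.
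$$
Since $\psi'(b)\ge b/5$ and $4^L\sqrt L\le\sqrt Q$, for large $Q$ we obtain
$$
\bar g\le20\,T^{-1/4}Q^{-1/2},\qquad\sqrt d\,\bar g\le b,\qquad\Delta\le1/12.\tag{8}
$$

**Experiment A.** For each block $i\le N$, let $\omega_i=(\omega_i^{\ell,r})_{\ell\le L,\,r\le S}$. The entries are independent and uniform on $\{-1,1\}^k$.

Divide the first $\tau LS$ rounds into epochs $(\ell,r)$ of length $\tau$, in lexicographic order. In each round, the learner chooses a label $(i,z)$ with $i\le N$ and $z\in\{-1,1\}^k$. At the end of epoch $(\ell,r)$, the vectors $\omega_i^{\ell,r}$ are announced for all $i$. The *record* consists of past labels, outcomes and announcements.

During epoch $(\ell,r)$, put
$$
\xi_i=\sum_{n=\ell}^L4^{\ell-n}\omega_i^{n,r},
$$
and let $\bar\xi_{i,t}$ be its conditional mean given the record. The outcome of label $(i,z)$ has law $P_m$ with
$$
m=m_0\big(1+\delta z^\top(\xi_i-\bar\xi_{i,t})\big).
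$$
The coordinates of $\xi_i$ have absolute value in $[2/3,4/3]$, so $m\in[1/4,3/4]$.

Given the record, each likelihood factor involves only one $\omega_i$. The posterior is therefore a product $\bigotimes_i\pi_{i,t}$. It is a function of the record that does not depend on the policy.

**Experiment B.** Draw a block $I$ and its signs $\omega_I$ uniformly. Compute $\pi_{i,t}$ and $\bar\xi_{i,t}$ from the record by the formulas of Experiment A. The outcome of $(i,z)$ has law $P_{m_t^\circ(i,z)}$, where
$$
m_t^\circ(i,z)=m_0\big(1+1_{i=I}\,\delta z^\top(\xi_I-\bar\xi_{I,t})\big).
$$
Announcements for block $I$ are truthful. For $i\ne I$, they are drawn independently from the current $\pi_{i,t}$. Define
$$
\mathrm{Reg}^\circ=\sum_{t\le\tau LS}\big[\max_{i,z}m_t^\circ(i,z)-m_t^\circ(i_t,z_t)\big]\in[0,3\Delta T].
$$

**Lemma S2.2.** *In Experiment B, every policy based on the record has $\mathbb E\,\mathrm{Reg}^\circ\ge m_0\Delta T/12$.*

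*Proof of Theorem 5.2.* We approximate Experiment B by a randomized environment in ZIOP($\rho$).

**The environment.** Generate $I$, $\omega_I$ and the announcements as in Experiment B. Let $\vartheta_i\in\mathbb R^{Sk}$ have $r$th group of coordinates $(Sk)^{-1/2}\sum_{n=1}^L4^{-n}\omega_i^{n,r}$. Let $\bar\vartheta_{i,t}$ be its mean under $\pi_{i,t}$. Both vectors have coordinates at most $(Sk)^{-1/2}/3$ in absolute value.

We use $N+Sk+2\le d$ coordinates and pad with zeros. Set
$$
\gamma^*=\tfrac12(e_I,\vartheta_I,1,0),\qquad\beta^*=\tfrac12\gamma^*-\tfrac12\big(b^{-1}\psi(b)e_I,\,0,\,0,\,1\big).
$$
In epoch $(\ell,r)$, offer the $N2^k$ vectors
$$
x(i,z)=2\big(-be_i,\ v,\ -v^\top\bar\vartheta_{i,t},\ b\big),
$$
where $v$ equals $\eta\sqrt{Sk}\,4^\ell z$ in group $r$ and zero elsewhere. After the last epoch, offer a single action with $\lambda_t=1$.

Both parameters have norm at most one. Since $\|v\|\le\sqrt d\,\bar g\le b$, we also have $\|x(i,z)\|\le4b\le1$. The menus are functions of the record, so every bandit policy is a policy based on the record.

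**The means.** Put $g=v^\top(\vartheta_I-\bar\vartheta_{i,t})$, so that $|g|\le\bar g\le b$. For $x=x(i,z)$,
$$
x^\top\gamma^*=g-b1_{i=I},\qquad x^\top(\beta^*-\gamma^*/2)=\psi(b)1_{i=I}-b.
$$
It follows that $\log\mu(x)\in[-2b,0]$. We use the mixing law of Lemma S2.1(a), so the outcome has law $P_{m_{\theta^*}(x)}$. By (2),
$$
\log\frac{m_{\theta^*}(x)}{m_0}=\psi(b)1_{i=I}-\psi(b1_{i=I}-g)=1_{i=I}\,\psi'(b)g+O(\bar g^2).
$$
For $i=I$, the levels below $\ell$ were announced truthfully and cancel in $g$. In that case $g=\eta z^\top(\xi_I-\bar\xi_{I,t})$. Consequently, for every label,
$$
|m_{\theta^*}(x(i,z))-m_t^\circ(i,z)|\le C\bar g^2.\tag{9}
$$
All these means lie in $[1/4,3/4]$.

**Comparison.** This environment and Experiment B differ only in their outcome laws. By (7)–(9), the chain rule and Pinsker's inequality, their laws of $(I,\omega_I,\text{record})$ are within $C\sqrt T\bar g^2\le C/Q$ in total variation. The expected regret is therefore at least
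$$
\frac{m_0\Delta T}{12}-\frac{C\Delta T}{Q}-CT\bar g^2 .
$$
Also $T\bar g^2\le400\sqrt T/Q\le C\Delta T/Q$. For large $Q$, the regret is at least $c\Delta T$, which proves (4).

**The ZIP bound.** Repeat the construction with $N=S=1$ and $k=d_1$. In the choice of constants, replace $\rho$ by 1, $D$ by $d_1$, and $m_0$ by $1/2$. Take $\lambda_t=1$ and
$$
\beta^*=0,\quad\gamma^*=\tfrac12(\vartheta_1,1),\quad x(1,z)=2(v,-v^\top\bar\vartheta_{1,t}),\quad v=-2\delta\sqrt k\,4^\ell z.
$$
Here $\|v\|\le\bar g\le1/4$, so Assumption 1 holds. The outcome has law $P_m$ with $m=\mathrm{sigmoid}(2\delta z^\top(\xi_1-\bar\xi_{1,t}))$, which satisfies (9). Since $Q\ge T^{1/8}$ when $T\ge d^8$, the same comparison gives $cd\sqrt{T\log T}$. ∎

### S2.3. Proof of Theorem 5.4

Use the construction of Section S2.2 with $b=T^{-a}/4$, and take $\Pi$ and the mixing laws from Lemma S2.1(b). Coupling the outcomes round by round adds at most $1/T$ to the total variation distance in the comparison. This lowers the bound by at most $3\Delta$, which is negligible relative to $\Delta T$. ∎

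### S2.4. Proof of Theorem 5.5

**Lower bound.** Let $b=(K/T)^{1/4}\le\rho/4$ and $m_0=e^{-b}/2$. Model (1) has parameters
$$
\gamma^*=\sqrt3\,b(e_I,-e_J,0),\qquad\beta^*=\gamma^*/2+\sqrt3\,(\psi(b)e_I,\psi(b)e_J,-b).
$$
These satisfy Assumption 1, and $\log\mu_{ij}\in[-2b,0]$. By Lemma S2.1(a), cell $(I,J)$ has law $P_{m_0+\Delta}$ and all other cells have law $P_{m_0}$. Here
$$
\Delta=m_0\sinh^2(b/2)\in[0.09b^2,\,0.13b^2].
$$
Consider the reference experiment in which every cell has law $P_{m_0}$. By (7), its divergence from the experiment with hidden cell $(I,J)$, averaged over $(I,J)$, is at most $6\Delta^2T/K$. Pinsker's inequality then bounds the average regret below by
$$
\Delta T\big(1-1/K-\sqrt{3\Delta^2T/K}\big)\ge\Delta T/2\ge\sqrt{KT}/25.
$$

**Upper bound.** We adapt phased elimination (Lattimore and Szepesvári, 2020, Chapter 22).

By (10) below, $(x^\top\beta^*,x^\top\gamma^*)$ is a smooth function $\Psi$ of the first three factorial moments. These range over a compact set that does not depend on $d$. Extend $\Psi$ to $\mathbb R^3$ with bounded first and second derivatives. Applied to the sample moments of $n'$ observations, $\Psi$ has bias and variance at most $C/n'$.

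The phases have accuracies $\epsilon=1/2,1/4,\dots$. The Kiefer–Wolfowitz theorem (ibid., Theorem 21.1) gives a design $\pi$ on at most $d^2$ surviving actions such that $x^\top\Sigma^+x\le d$ for every survivor $x$. Here $\Sigma=\sum_y\pi_yyy^\top$. The weights $c_y=\pi_yx^\top\Sigma^+y$ satisfy
$$
\sum_yc_yy=x,\qquad\sum_yc_y^2/\pi_y\le d,\qquad\sum_y|c_y|\le\sqrt d.
$$

Play each support point $\lceil n(\pi_y+d^{-2})\rceil$ times, with $n=C(d/\epsilon^2+d^{5/2}/\epsilon)$. Combine the estimates with the weights $c_y$. The resulting estimates of both predictors at $x$ have variance at most $Cd/n$ and bias at most $Cd^{5/2}/n$. By (2) and Chebyshev's inequality, they determine $\log m_{\theta^*}(x)$ within $\epsilon$ with probability at least $3/4$.

Take the median of $C\log T$ independent repetitions, so that each estimate fails with probability at most $T^{-3}$. Discard actions whose estimate is more than $2\epsilon$ below the largest.

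With probability at least $1-1/T$, the optimal action survives and all actions played at accuracy $\epsilon$ have gap at most $C\epsilon$. Such a phase costs at most $C(d/\epsilon+d^{5/2})\log T$. Sum these costs over $\epsilon\ge\epsilon_0=\sqrt{d\log T/T}$, and bound the remaining regret by $C\epsilon_0T$. ∎

## S3. Technical Lemmas

### S3.1. Proof of Lemma S1.1

The choice of $\theta_x$ gives $\|F(x,\theta)-F(x,\theta_x)\|\le2\zeta(x,\theta)$. With $m$ and $\mu$ evaluated at $\theta$, we have $F_1=m+O(1/T)$. Since $m$ is bounded away from zero, $|M|\le C\zeta$.

In ZIOP($\rho$), we also have $F_2=m\mu(1+v)+O(1/T)$ for some $v\in[0,\rho]$. The values of $m\mu$ at $\theta$ and $\theta_x$ therefore differ by at most $C(\rho+\zeta)$. Under Assumption 1, $\mu$, $p$ and $1-p$ are bounded above and away from zero. The same bound thus follows in turn for $\mu$, for $1-p=m/\mu$, and for $x^\top\gamma$.

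Under ZINB, the factorial moments satisfy $f_2/f_1=\mu(1+\alpha)$ and $f_3/f_2=\mu(1+2\alpha)$. Hence
$$
\mu=2f_2/f_1-f_3/f_2,\qquad x^\top\beta=\log\mu,\qquad x^\top\gamma=\log(\mu/f_1-1).\tag{10}
$$
These maps are Lipschitz on the set of possible moments, and $F=f+O(1/T)$. So $|h|\le C\zeta$. If $\gamma^*$ is known, then $h=0$. ∎

### S3.2. Proof of Lemma S1.2

Assume $\mathbb P_t(E)>0$. Let $\nu_1$ and $\nu_2$ be the laws of $x_t^*$ and $\hat\theta$ given $E$. Write $f=u^\top v$ and $\Sigma=\int uu^\top d\nu_1$. For $\nu_1$-almost every $x$, we have $|f|\le\|u\|_{\Sigma^+}\|v\|_\Sigma$. By Cauchy–Schwarz,
$$
\mathbb E_t[|f^*|\mid E]\le\sqrt r\,\|f\|_{L^2(\nu_1\otimes\nu_2)}.
$$
Each $\nu_j$ has density at most $1/\mathbb P_t(E)$ relative to the corresponding marginal under $\mathbb P_t$. Therefore $\|\zeta\|_{L^2(\nu_1\otimes\nu_2)}\le z_t/\mathbb P_t(E)$. Apply the triangle inequality and multiply by $\mathbb P_t(E)$. ∎

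### S3.3. Proof of Lemma S1.3

Put $s=x^\top\gamma_x$, and define
$$
U=x^\top(\beta-\beta_x)-\big(\tfrac12+\psi'(s)\big)h,\qquad R=\psi(s+h)-\psi(s)-\psi'(s)h.
$$
By (2), $U=M+R$, and $0\le R\le h^2/8$.

Uniformly over $|s|\le1$ and $|h|\le2$, we have $R=r_2h^2+r_3h^3+r_4h^4+O(|h|^5)$. The coefficients depend only on $s$ and are bounded, with $r_2=\psi''(s)/2\ge c$. Set
$$
c_2=r_3/r_2,\qquad c_3=(r_4-c_2r_3)/r_2^2,\qquad H=U-r_2h^2-c_2hU-c_3U^2 .
$$
Substituting $U=M+R$ gives
$$
H-M=(R-r_2h^2-c_2hR-c_3R^2)-M\{c_2h+c_3(2R+M)\}.
$$
The terms of degree two, three and four in the first bracket cancel. The claim follows. ∎

### S3.4. Proof of Lemma S2.1

(a) Take $\lambda=\mathrm{Bernoulli}(\mu)/\mu$. Its variance is $1/\mu-1\le e^{2b}-1\le4b$, and its sixth moment is $\mu^{-5}\le e^{5/2}<13$. The total intensity $Z\lambda\mu$ is Bernoulli with mean $m$, so $Y\sim P_m$.

(b) We use moment matching for Poisson mixtures, as in Wu and Yang (2019). Let $n=\lceil3\log T/\log\log T\rceil$ and $r_j=1-\varepsilon/2+j\varepsilon/n$ for $0\le j\le n$. Let $\Pi$ be the uniform mixture of the laws $\mathrm{Poisson}(r_j)$.

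The Lagrange weights $w_j=\prod_{i\ne j}r_i/(r_i-r_j)$ satisfy $\sum_jw_jf(r_j)=f(0)$ for every polynomial $f$ of degree at most $n$. In particular, $\sum w_j=1$ and $\sum w_jr_j=0$. Moreover,
$$
|w_j|\le\frac{(5/4)^n(n/\varepsilon)^n}{j!\,(n-j)!}\le(7/\varepsilon)^n=T^{o(1)}.
$$

Let $\lambda=r_j/\mu$ with probability $\mu/(n+1)+(1-\mu)w_j$. Since $1-\mu\le T^{-a}/2$, for large $T$ these probabilities are nonnegative and all values lie in $[1-\varepsilon,1+\varepsilon]$. The probabilities sum to one, and $\mathbb E\lambda=1$.

The outcome law minus $P_m$ equals
$$
(1-p)(1-\mu)\Big[\sum_jw_j\,\mathrm{Poisson}(r_j)-\delta_0\Big].
$$
For any set $A$, the $(n+1)$st derivative of $r\mapsto\mathbb P(\mathrm{Poisson}(r)\in A)$ is the expectation of an $(n+1)$st forward difference of $1_A$. It is therefore bounded by $2^{n+1}$. The Lagrange remainder formula bounds the total variation distance by $(5/2)^{n+1}/(n+1)!$, which is at most $T^{-2}$ for large $T$. ∎

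### S3.5. Proof of Lemma S2.2

**The two experiments agree.** Adjoin an independent uniform index $I$ to Experiment A. Given $I$, $\omega_I$ and the record, the other $\omega_i$ are independent with laws $\pi_{i,t}$. Because $P_m$ is affine in $m$, an outcome from a block $i\ne I$ then has conditional law exactly $P_{m_0}$. The announcements have the conditional laws used in Experiment B. By induction, $(I,\omega_I,\text{record})$ has the same law in both experiments, and we may compute in Experiment A.

The chosen label has expected value $m_0$, while the best label has value $m_0(1+\delta\|\xi_I-\bar\xi_{I,t}\|_1)$. Since $\tau LS\ge T/2$, it suffices to show that for every round $t\le\tau LS$ and coordinate $j\le k$,
$$
\frac1N\sum_i\mathbb E\big|(\xi_i-\bar\xi_{i,t})_j\big|\ge\frac16.\tag{11}
$$

**The signs remain uncertain.** Let $t$ lie in epoch $(\ell,r)$. Let $\mathbb P_\omega$ be the law of the record before round $t$, given all signs. Let $\omega^{(i)}$ be obtained by flipping $(\omega_i^{\ell,r})_j$.

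This flip changes no earlier announcement. For a fixed record, it affects only the outcomes from block $i$ in epochs $(\ell',r)$ with $\ell'\le\ell$, and it changes their $m$ by at most $\delta4^{\ell'-\ell}$. In each epoch, the numbers of plays of the $N$ blocks sum to at most $\tau$. By (7),
$$
\frac1N\sum_i\mathbb E_\omega\,\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^{(i)}})\le\frac{6\delta^2\tau}{N}\sum_{n\ge0}16^{-n}\le\frac12,
$$
where $\mathbb E_\omega$ averages over the signs.

By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/2$. Any guess of $(\omega_i^{\ell,r})_j$ from the record is therefore wrong with probability at least $1/4$, on average over $i$.

The coordinate $(\xi_i)_j$ has sign $(\omega_i^{\ell,r})_j$ and magnitude at least $2/3$. Using the sign of $(\bar\xi_{i,t})_j$ as the guess proves (11). ∎
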